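\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\title{Global optimality conditions for nonsmooth DC optimization problems without regularity assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Dolgopolik characterised global solutions of DC optimization problems through the least norm elements of certain sets
built from global codifferentials. His theorems assume boundedness below, a constraint qualification for inequality
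constraints, and finite dimension together with an exact penalty for equality constraints. We prove a criterion of the
same kind that needs none of these assumptions. It holds for every problem with finitely many DC equality and
inequality constraints in a Hilbert space. At a non-optimal point it returns a better feasible point, and repeating
this step yields a minimizing sequence. We then determine exactly when the criterion can be simplified. In particular,
we prove a dichotomy in separable spaces. If the concave parts of the constraints are piecewise weakly continuous, an
explicit Borel condition on countably many projections decides global optimality. For all other concave parts, no
Borel condition on the problem data decides it.
\end{abstract}

\section{Introduction}

Global minimizers of a difference of convex (DC) functions can be described by the tools of convex analysis. The
classical description is Hiriart-Urruty's inclusion between $\varepsilon$-subdifferentials \cite{HU}. Dolgopolik
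\cite{D} found a constructive alternative. To each element $z$ of a set generating the global hyperdifferential at a
point $x_*$ he attaches a closed convex set, whose least norm element is denoted by $(a(z), v(z))$. The point $x_*$ is
globally optimal precisely when all the numbers $a(z)$ are nonnegative, and if $a(z) < 0$, then $x_* + v(z)/a(z)$ is a
better point.

This is proved in \cite[Theorem~1]{D} for unconstrained problems that are bounded below. The version for inequality
constraints \cite[Theorem~2]{D} also requires a global solution that is a limit of strictly feasible points. The
version with equality constraints \cite[Theorem~4]{D} goes through exact penalization. It requires a finite
dimensional space, an error bound at every global solution, and a bounded sublevel set of the penalty function. Its
descent step lowers the penalty function, but need not keep feasibility.

Later work has weakened such assumptions without eliminating them. Correa, L\'opez and P\'erez-Aros \cite{CLP} gave
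global conditions of Fritz John type for abstract DC constraints, which are sufficient when the multiplier of the
objective can always be taken positive. Exact penalization has been extended to well-posed infinite dimensional
problems \cite{D25} and studied for unbounded feasible sets \cite{JPT}. However, exactness is itself a regularity
property, being equivalent to global calmness \cite[Theorem~3.2]{JPT}. An older line of research avoids Slater-type
conditions by means of Farkas lemmas with closed cones \cite{JG95, JG96, JRGI}, and Zhang \cite{Zhang} treated
non-regular canonical DC problems. We borrow the closed cones from the former papers. The splitting of a DC problem into
convex ones by linearising its concave parts is also well known (see, e.g., \cite{MLV}).

Our first goal is to remove all the assumptions listed above from the criterion of \cite{D}. We adjoin one point to the
sets being projected, and we examine the limits of the projections as the penalty parameter $\lambda$ grows. The
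resulting condition (Theorem~\ref{Th_Main}) is necessary and sufficient for every DC problem with finitely many
constraints in a Hilbert space. When it fails, it produces a \emph{feasible} better point, and the size of the failure
is given by an exact formula. In finite dimensions, the requirement of \cite[Theorem~4]{D} that
$\inf_z a_\lambda(z) \ge 0$ for some $\lambda$ is replaced by
$\lim_{\lambda \to \infty} \inf_z a_\lambda(z) = 0$, and no hypothesis on the problem remains.

Our second goal is to find the exact range of validity of three simpler forms of this condition.
\begin{enumerate}
\item One projection for each $z$ is enough if and only if the chosen elements $z$ form a complete set, in the sense of
Section~\ref{Sect_Main} (Theorem~\ref{Th_Pointwise}).
\item A scalar limit in $\lambda$ is enough if and only if the concave parts of the constraints are weakly sequentially
continuous (Theorem~\ref{Th_Scalar}).
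\item In a separable space, some Borel condition on the data is enough if and only if these concave parts are piecewise
weakly continuous (Theorem~\ref{Th_Dichotomy}).
\end{enumerate}
The last result restricts all optimality conditions, whether or not they use codifferentials. We know of no earlier
result of this kind for DC problems. Its proof uses a tree construction in the style of Hurewicz's theorem
\cite[Sects.~21 and~27]{Kechris}. A related phenomenon is the existence of non-Borel sets of norm attaining functionals
\cite{Kaufman}.

Our results concern the validity of optimality conditions and not the cost of checking them. As in \cite{D}, explicit
computations are realistic mainly for piecewise affine data.

Section~\ref{Sect_LeastNorm} collects properties of least norm elements. The main criterion is proved in
Section~\ref{Sect_Main}. Its first two simplifications are studied in Section~\ref{Sect_Connections}, and the dichotomy
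is proved in Section~\ref{Sect_Borel}. Section~\ref{Sect_Variational} contains a variational example.

\section{Least norm elements of affine support sets}
\label{Sect_LeastNorm}

Let $\HH$ be a real Hilbert space, $B(x, r)$ the closed ball with centre $x$ and radius $r$, and
$\N = \{1, 2, \ldots\}$. We freely use the facts that a continuous convex function on $\HH$ is locally Lipschitz,
subdifferentiable everywhere, and weakly lower semicontinuous. The space $\R \times \HH$ carries its natural inner
product. For a nonempty set $K \subset \R \times \HH$ and $y \in \HH$ put
$$
  \sigma_K(y) = \sup_{(a, v) \in K} \big( a + \langle v, y \rangle \big), \qquad \omega(y) = \sqrt{1 + \| y \|^2}.
$$
Following \cite{D}, a closed convex set $K$ is called an \emph{affine support set} of the function $\sigma_K$. Passing
to the closed convex hull does not change $\sigma_K$. Sums and unions of sets correspond to sums and suprema of
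functions.

Fix a number $\mu > 0$ for the rest of the paper. Let $\mathcal{K}$ be the family of closed convex subsets of
$\R \times \HH$ containing $(-\mu, 0)$. The least norm element $p = p(K)$ of $K \in \mathcal{K}$ satisfies
\begin{equation} \label{VI}
  \langle p, q \rangle \ge \| p \|^2 \quad \forall q \in K.
\end{equation}
The next proposition is a quantitative form of \cite[Proposition~2, part~4]{D}, from whose proof its second statement
is taken.

\begin{proposition} \label{Pr_LeastNorm}
Let $K \in \mathcal{K}$ and $p = (a, v) = p(K)$. Then:
\begin{enumerate}
\item $\| p \|^2 \le - \mu a$; in particular, $\| p \| \le \mu$, $a \le 0$, and $a = 0$ iff $p = 0$;
\item if $a < 0$, then $\sigma_K(v / a) = - \| p \| \, \omega(v / a)$;
\item $\| p \| = \max\big\{ 0, \, \sup_{y \in \HH} ( - \sigma_K(y) / \omega(y) ) \big\}$;
\item if $p \ne 0$ and $- \sigma_K(y_k) / \omega(y_k) \to \| p \|$, then $- \| p \| (1, y_k) / \omega(y_k) \to p$.
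\end{enumerate}
Consequently, $p(K)$ depends only on the function $\sigma_K$.
\end{proposition}

\begin{proof}
The first statement is \eqref{VI} with $q = (-\mu, 0)$. If $a < 0$ and $y = v / a$, then $(1, y) = p / a$ and
$\omega(y) = \| p \| / |a|$. Hence \eqref{VI} gives
$\sigma_K(y) = a^{-1} \inf_{q \in K} \langle p, q \rangle = \| p \|^2 / a = - \| p \| \omega(y)$, which is the second
statement.

For any $y$ the unit vector $u(y) = - (1, y) / \omega(y)$ satisfies
$$
  - \sigma_K(y) / \omega(y) \le \langle p, u(y) \rangle \le \| p \|,
$$
because $p \in K$. Together with the second statement this proves the third. Under the assumptions of the fourth we get
$\langle p, u(y_k) \rangle \to \| p \|$, and so $u(y_k) \to p / \| p \|$.
\end{proof}

\begin{proposition} \label{Pr_Stability}
If the Hausdorff distance between $K, K' \in \mathcal{K}$ is at most $\delta$, then
$\| p(K) - p(K') \|^2 \le 4 \mu \delta$. If sets $K_\lambda \in \mathcal{K}$, $\lambda \ge 0$, increase with $\lambda$
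and $K = \cl \bigcup_\lambda K_\lambda$, then $p(K_\lambda) \to p(K)$ as $\lambda \to \infty$.
\end{proposition}

\begin{proof}
Let $p = p(K)$. By \eqref{VI}, every $q \in \R \times \HH$ satisfies
$\langle p, q \rangle \ge \| p \|^2 - \| p \| \dist(q, K)$. Therefore
$$
  \| q - p \|^2 \le \| q \|^2 - \| p \|^2 + 2 \| p \| \dist(q, K).
$$
For $q = p(K')$ we have $\dist(q, K) \le \delta$, $\| q \| \le \| p \| + \delta$ and $\| p \|, \| q \| \le \mu$, which
gives the first claim. For $q = p(K_\lambda)$ the distance vanishes, and $\| q \| = \dist(0, K_\lambda)$ tends to
$\| p \|$. This gives the second claim.
\end{proof}

\section{Global codifferentials and optimality conditions}
\label{Sect_Main}

We study the problem
$$
  \min_{x \in \HH} f_0(x) \quad \text{subject to} \quad f_i(x) \le 0, \quad i \in I = \{ 1, \ldots, m \},
  \eqno{(\mathcal{P})}
$$
where $m \ge 0$, $f_i = g_i - h_i$, and all $g_i, h_i \colon \HH \to \R$ are convex and continuous. No constraint
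qualification will be imposed, so an equality $f(x) = 0$ may be entered as the two inequalities $f(x) \le 0$ and
$-f(x) \le 0$. Let $\Omega$ be the feasible set, put $\varphi = \max\{ 0, f_1, \ldots, f_m \}$, and fix
$x_* \in \Omega$.

Choose affine support sets $S_{g_i}$ and $S_{h_i}$ of $g_i$ and $h_i$. The \emph{global codifferential} \cite{D} of
$f_i$ at $x_*$ consists of the closed convex sets
\begin{align*}
  \underline{d} f_i(x_*) &= \big\{ (a - g_i(x_*) + \langle v, x_* \rangle, v) \bigm| (a, v) \in S_{g_i} \big\}, \\
  \overline{d} f_i(x_*) &= \big\{ (h_i(x_*) - b - \langle w, x_* \rangle, - w) \bigm| (b, w) \in S_{h_i} \big\}.
\end{align*}
Write $D_i = \overline{d} f_i(x_*)$ and $D = D_0 \times \ldots \times D_m$. Each $z_i = (b_i, w_i) \in D_i$ encodes an
affine minorant of $h_i$. The error of this minorant at a point $x$ is
$$
  e_i(z_i, x) = h_i(x) - h_i(x_*) + b_i + \langle w_i, x - x_* \rangle \ge 0.
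$$
For a finite continuous convex function the supremum over any affine support set is attained at every point
\cite[Proposition~1 and Remark~1]{D}. Thus for every $x$ there is $z_i \in D_i$ with $e_i(z_i, x) = 0$.

Throughout, $C_i \subseteq D_i$ are arbitrary sets with $\cl \co C_i = D_i$, and $C = C_0 \times \ldots \times C_m$.
Since $e_i$ is continuous and affine in $z_i$, we have $\inf_{z_i \in C_i} e_i(z_i, x) = 0$ for all $x$.

For $z = (z_0, \ldots, z_m) \in D$ and $0 \le \lambda < \infty$ define
\begin{gather*}
  A_0(z) = \underline{d} f_0(x_*) + z_0, \qquad
  A_i(z) = \underline{d} f_i(x_*) + z_i + (f_i(x_*), 0), \quad i \in I, \\
  K_\lambda(z) = \cl \co \bigg( \{ (-\mu, 0) \} \cup
  \Big( A_0(z) + \lambda \co \big( \{ 0 \} \cup A_1(z) \cup \ldots \cup A_m(z) \big) \Big) \bigg).
\end{gather*}
These sets belong to $\mathcal{K}$ and increase with $\lambda$. Put
$K_\infty(z) = \cl \bigcup_{\lambda < \infty} K_\lambda(z)$. For $\lambda \in [0, \infty]$ let
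$$
  p_\lambda(z) = (a_\lambda(z), v_\lambda(z)) = p(K_\lambda(z)), \qquad
  x_\lambda(z) = x_* + \frac{v_\lambda(z)}{a_\lambda(z)} \quad \text{if } a_\lambda(z) < 0.
$$

The functions $G_i(z, x) = \sigma_{A_i(z)}(x - x_*)$ are given by
$$
  G_0(z, x) = f_0(x) - f_0(x_*) + e_0(z_0, x), \qquad G_i(z, x) = f_i(x) + e_i(z_i, x), \quad i \in I.
$$
Each $G_i(z, \cdot)$ is the sum of $g_i$ and a continuous affine function. With the convention $\infty \cdot 0 = 0$ put
\begin{equation} \label{Phi}
  \Phi_\lambda(z, x) = G_0(z, x) + \lambda \max\{ 0, G_1(z, x), \ldots, G_m(z, x) \}
  \ge f_0(x) - f_0(x_*) + \lambda \varphi(x).
\end{equation}
Then $\sigma_{K_\lambda(z)}(x - x_*) = \max\{ - \mu, \Phi_\lambda(z, x) \}$ for all $\lambda \in [0, \infty]$, and
Proposition~\ref{Pr_LeastNorm} yields
\begin{gather}
  \| p_\lambda(z) \| = \max\bigg\{ 0, \
  \sup_{x \in \HH} \frac{\min\{ \mu, - \Phi_\lambda(z, x) \}}{\omega(x - x_*)} \bigg\}, \label{NormFormula} \\
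  \Phi_\lambda(z, x_\lambda(z)) \le - \| p_\lambda(z) \| \, \omega(x_\lambda(z) - x_*)
  \quad \text{if } a_\lambda(z) < 0. \label{Descent}
\end{gather}

It remains to decide which elements $z$ are to be examined. We call a nonempty set $Z \subseteq D$ \emph{complete} if
for every $x \ne x_*$ and $\varepsilon > 0$ there is $z \in Z$ such that
$$
  e_0(z_0, x) < \varepsilon, \qquad e_i(z_i, x) = 0 \quad \forall i \in I.
$$
We call $Z$ \emph{almost complete} if its norm closure is complete. Neither notion involves the functions $g_i$.

\begin{proposition} \label{Pr_Complete}
Let $\ext D_i$ be the set of extreme points of $D_i$. Then:
\begin{enumerate}
\item $C_0 \times \ext D_1 \times \ldots \times \ext D_m$ is complete;
\item $C_0 \times \co C_1 \times \ldots \times \co C_m$ is almost complete;
\item if $\dim \HH < \infty$, then $C$ is almost complete.
\end{enumerate}
\end{proposition}

\begin{proof}
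Fix $x \in \HH$ and $i \in I$. Choose $r > 0$ such that $h_i \le h_i(x) + 1$ on $B(x, r)$. If $z_i = (b_i, w_i) \in D_i$
and $e_i(z_i, x) \le 1$, then $0 \le e_i(z_i, x + y) \le 2 + \langle w_i, y \rangle$ whenever $\| y \| \le r$. Hence
$\| w_i \| \le 2 / r$, and the set $\{ z_i \in D_i \mid e_i(z_i, x) \le 1 \}$ is bounded.

It follows that $\{ z_i \in D_i \mid e_i(z_i, x) = 0 \}$ is a nonempty weakly compact face of $D_i$. By the
Krein--Milman theorem it contains an extreme point of $D_i$. This proves the first statement. The second follows, since
$\cl \co C_i = D_i$. Finally, a sequence in $C_i$ along which $e_i(\cdot, x) \to 0$ is bounded. If $\dim \HH < \infty$,
it has a cluster point $z_i \in \cl C_i$, and $e_i(z_i, x) = 0$.
\end{proof}

Let $\mathcal{L}(Z)$ be the set of all limits of norm convergent sequences $p_{\lambda_k}(z^k)$, where $z^k \in Z$ and
the numbers $\lambda_k < \infty$ tend to infinity. We can now state the main criterion.

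\begin{theorem} \label{Th_Main}
Let $x_*$ be any feasible point of $(\mathcal{P})$, and let $Z \subseteq D$ be almost complete. Then:
\begin{enumerate}
\item $x_*$ is a globally optimal solution of $(\mathcal{P})$ if and only if $a \ge 0$ for all
$(a, v) \in \mathcal{L}(Z)$;
\item if $p = (a, v) \in \mathcal{L}(Z)$ and $p \ne 0$, then $a < 0$, the point $x = x_* + v / a$ is feasible, and
$f_0(x) \le f_0(x_*) - \| p \| \, \omega(x - x_*)$;
\item the set $\mathcal{L}(Z)$ is nonempty, and
$$
  \sup_{p \in \mathcal{L}(Z)} \| p \| = \rho(x_*) :=
  \sup_{x \in \Omega} \frac{\min\{ \mu, f_0(x_*) - f_0(x) \}}{\sqrt{1 + \| x - x_* \|^2}}.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the second statement. Let $p_{\lambda_k}(z^k) \to p = (a, v) \ne 0$. The inequality
$\| p \|^2 \le - \mu a$ is preserved in the limit, so $a < 0$. Thus the points $x_k = x_{\lambda_k}(z^k)$ are defined
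for large $k$ and converge to $x$. By \eqref{Phi} and \eqref{Descent},
$$
  f_0(x_k) - f_0(x_*) + \lambda_k \varphi(x_k) \le - \| p_{\lambda_k}(z^k) \| \, \omega(x_k - x_*).
$$
Since $f_0(x_k) \to f_0(x)$, the nonnegative numbers $\lambda_k \varphi(x_k)$ are bounded. Hence $\varphi(x) = 0$, i.e.
$x \in \Omega$. Dropping the term $\lambda_k \varphi(x_k)$ and passing to the limit gives the required inequality. As
$\| p \| \omega(x - x_*) = \| p \|^2 / |a| \le \mu$, we also obtain $\| p \| \le \rho(x_*)$. This bound holds for
$p = 0$ too, because $x_* \in \Omega$ implies $\rho(x_*) \ge 0$.

For finite $\lambda$ the Hausdorff distance between $K_\lambda(z)$ and $K_\lambda(\tilde z)$ is at most
$(1 + \lambda) \max_i \| z_i - \tilde z_i \|$. By Proposition~\ref{Pr_Stability}, the map $p_k(\cdot)$ is continuous on
$D$ for each $k \in \N$, and $p_k(z) \to p_\infty(z)$. Consequently, for any set $Y \subseteq D$,
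\begin{equation} \label{Approx}
  \text{for every } z \in \cl Y \text{ there are } z^k \in Y \text{ such that } p_k(z^k) \to p_\infty(z).
\end{equation}
In particular, $p_\infty(z) \in \mathcal{L}(Z)$ for all $z \in \cl Z$, and $\mathcal{L}(Z) \ne \emptyset$.

Let $x \in \Omega \setminus \{ x_* \}$ and $\varepsilon > 0$. Since $\cl Z$ is complete, it contains an element $z$
with $G_i(z, x) = f_i(x) \le 0$ for $i \in I$ and $\Phi_\infty(z, x) < f_0(x) - f_0(x_*) + \varepsilon$. By
\eqref{NormFormula},
$$
  \| p_\infty(z) \| \ge \frac{\min\{ \mu, f_0(x_*) - f_0(x) - \varepsilon \}}{\omega(x - x_*)}.
$$
This proves the third statement. The first one follows, because $x_*$ is optimal iff $\rho(x_*) = 0$, and an element of
$\mathcal{L}(Z)$ has $a \ge 0$ iff it is zero.
\end{proof}

\begin{corollary} \label{Cor_FiniteDim}
Let $\dim \HH < \infty$. A feasible point $x_*$ is a globally optimal solution of $(\mathcal{P})$ if and only if
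$\lim_{\lambda \to \infty} \inf_{z \in C} a_\lambda(z) = 0$.
\end{corollary}

\begin{proof}
The set $C$ is almost complete, all the points $p_\lambda(z)$ lie in a compact ball, and $a_\lambda(z) \le 0$. Hence the
stated relation fails iff $\mathcal{L}(C)$ contains a point with $a < 0$.
\end{proof}

\begin{remark}
(i)~For $m = 0$ the sets $K_\lambda(z)$ do not depend on $\lambda$, and $C_0$ is complete. Theorem~\ref{Th_Main} then
says that $x_*$ is a global minimizer iff $a_0(z) \ge 0$ for all $z \in C_0$. This is \cite[Theorem~1]{D}, with the
adjoined point $(-\mu, 0)$ taking the place of boundedness below.

(ii)~To compare with \cite[Theorem~4]{D}, replace all constraints by the single inequality $f_1 \le 0$, where
$f_1 \ge 0$ is the $\ell_1$ penalty term with the codifferential used there. Then
$\Phi_\lambda = G_0 + \lambda G_1$. By Proposition~\ref{Pr_LeastNorm}, $p_\lambda(z)$ is the least norm element of
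$\cl \co ( Q_\lambda(z) \cup \{ (-\mu, 0) \} )$, where $Q_\lambda(z)$ is the set in that theorem. By
\eqref{NormFormula}, $\inf_{z \in C} a_\lambda(z) = 0$ for a given finite $\lambda$ iff $x_*$ minimizes
$f_0 + \lambda \varphi$. Thus exact penalization covers just the case in which the limit in
Corollary~\ref{Cor_FiniteDim} is reached at a finite $\lambda$.
\end{remark}

For unconstrained piecewise affine problems, a descent method based on the points $x_* + v / a$ terminates at a global
minimizer \cite{D_MCD}. The formula for $\rho$ gives a convergence result for arbitrary problems $(\mathcal{P})$.

\begin{corollary} \label{Cor_Descent}
Let $\theta \in (0, 1)$ and $x_0 \in \Omega$. Whenever $x_k$ is not optimal, apply Theorem~\ref{Th_Main} at $x_* = x_k$,
choose $(a, v) \in \mathcal{L}(Z)$ of norm at least $\theta \rho(x_k)$, and put $x_{k + 1} = x_k + v / a$. Then all
$x_k$ are feasible, and either the process stops at a global solution or
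$f_0(x_k) \to \inf_\Omega f_0 \in [-\infty, \infty)$. If $u \in \Omega$ and $0 < f_0(x_0) - f_0(u) \le \mu$, then
$$
  f_0(x_k) - f_0(u) \le \big( f_0(x_0) - f_0(u) \big) \Big( 1 + \frac{k}{\omega(u - x_0)} \Big)^{-\theta}.
$$
\end{corollary}

\begin{proof}
Fix $u \in \Omega$. Put $\Delta_k = f_0(x_k) - f_0(u)$, $s_k = \omega(x_{k + 1} - x_k) \ge 1$, $t_0 = \omega(u - x_0)$
and $t_{k + 1} = t_k + s_k$. Since $\omega$ is $1$-Lipschitz, $\omega(u - x_k) \le t_k$. By Theorem~\ref{Th_Main} the
points $x_k$ are feasible, the numbers $\Delta_k$ decrease, and as long as $\Delta_k > 0$,
$$
  \Delta_k - \Delta_{k + 1} \ge \theta \rho(x_k) s_k \ge \theta \min\{ \mu, \Delta_k \} \, s_k / t_k.
$$
If the process is infinite, then $\sum_k s_k / t_k \ge \sum_k \ln(t_{k + 1} / t_k) = \infty$. Hence
$\lim \Delta_k \le 0$, which proves the convergence. If $0 < \Delta_k \le \mu$, Bernoulli's inequality gives
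$\Delta_{k + 1} \le \Delta_k (1 - \theta s_k / t_k) \le \Delta_k (t_k / t_{k + 1})^\theta$. The estimate follows from
$t_k \ge t_0 + k$, and it is trivial once $\Delta_k \le 0$.
\end{proof}

\begin{example}
Let $\HH = \R$, $\mu = 1$, $f_0(x) = -x$, $h_0 = 0$, and
$$
  f_1(x) = \min\{ x^2, (x - 1)^2 \} = x^2 - \max\{ 0, 2x - 1 \}.
$$
Then $\Omega = \{ 0, 1 \}$, and the solution is $1$. Both constrained criteria of \cite{D} give wrong answers here,
their hypotheses being violated. Since $f_1 \ge 0$, the condition of \cite[Theorem~2]{D} holds at the non-optimal point
$0$. The condition of \cite[Theorem~4]{D} fails at the solution for every $\lambda > 0$, because $f_0 + \lambda f_1$ is
bounded below and has derivative $-1$ there.

Take the smallest affine support sets and the complete set $Z = \{ 0 \} \times \ext D_1$. It has two elements, so
$\mathcal{L}(Z) = \{ p_\infty(z) \mid z \in Z \}$. At $x_* = 0$ we have $A_0(z) = \{ (0, -1) \}$,
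$\underline{d} f_1(0) = \{ a \le - v^2 / 4 \}$ and $\ext D_1 = \{ (0, 0), (1, -2) \}$. The sets $K_\infty(z)$ are the
half-planes $\{ a \le 0 \}$ and $\{ a + v \le -1 \}$. The second one has the least norm element $(-1/2, -1/2)$, which
leads to the solution $x_* + v / a = 1$. At $x_* = 1$ the half-planes are $\{ a \le 0 \}$ and $\{ a - v \le 1 \}$. Both
contain the origin, which confirms optimality.
\end{example}

\section{Connections with simpler optimality conditions}
\label{Sect_Connections}

In this section and the next we fix $m \ge 1$, the point $x_*$, and the functions $h_0, \ldots, h_m$ with their affine
support sets. This fixes $D$. Let $\mathcal{G}$ be the set of all tuples $g = (g_0, \ldots, g_m)$ of continuous convex
functions for which $x_*$ is feasible. We say that a condition \emph{characterises optimality on} $\mathcal{G}$ if, for
every $g \in \mathcal{G}$, it holds exactly when $x_*$ is a globally optimal solution of $(\mathcal{P})$.

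First we ask when the limit in $\lambda$ can be taken separately for each $z$. For $Z = D$ the condition below is a
Farkas-type statement in the spirit of \cite{JG95, JG96, JRGI}. The point of the theorem is the description of all
suitable sets $Z$.

\begin{theorem} \label{Th_Pointwise}
Let $Z \subseteq D$ be nonempty. The condition ``$a_\infty(z) \ge 0$ for all $z \in Z$'' characterises optimality on
$\mathcal{G}$ if and only if $Z$ is complete.
\end{theorem}

\begin{proof}
By \eqref{NormFormula}, the condition means that $\Phi_\infty(z, x) \ge 0$ for all $z \in Z$ and $x \in \HH$. By
\eqref{Phi} it is always necessary. If $Z$ is complete and $x \in \Omega$ satisfies $f_0(x) < f_0(x_*)$, then
$\Phi_\infty(z, x) < 0$ for some $z \in Z$. So in this case the condition is also sufficient.

Conversely, suppose that the condition characterises optimality. Fix $y \ne x_*$ and $\varepsilon > 0$. Let $\tau$ be a
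continuous affine function with $\tau(x_*) = 0$ and $\tau(y) = 1$. Put $\ell_i = (1 - \tau) h_i(x_*) + \tau h_i(y)$ and
$$
  g_0 = \ell_0 - \varepsilon \tau, \qquad g_i = \max\{ h_i, \ell_i \} + \dist(\cdot, [x_*, y]), \quad i \in I.
$$
Then $\{ x_*, y \} \subseteq \Omega \subseteq [x_*, y]$ and $f_0(y) = - \varepsilon < 0 = f_0(x_*)$. Hence there are
$z \in Z$ and $x$ with $\Phi_\infty(z, x) < 0$. This $x$ is feasible, so $x = (1 - t) x_* + t y$ for some
$t \in [0, 1]$. On the segment $[x_*, y]$ we have $h_i \le \ell_i$, so all $G_i(z, \cdot)$ are affine there. Therefore
\begin{align*}
  G_0(z, x) &= (1 - t) e_0(z_0, x_*) + t \big( e_0(z_0, y) - \varepsilon \big) < 0, \\
  G_i(z, x) &= (1 - t) e_i(z_i, x_*) + t e_i(z_i, y) \le 0, \quad i \in I.
\end{align*}
The first line forces $t > 0$ and $e_0(z_0, y) < \varepsilon$. The second then gives $e_i(z_i, y) = 0$.
\end{proof}

\begin{remark}
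A complete set need not be a product. Let $\HH = \R^d$, let $h_i$ be the maximum of $k_i$ distinct affine functions,
and let $S_{h_i}$ be their convex hull. Two pieces of the same $h_i$ agree on at most one hyperplane, which gives at
most $n = \sum_i \binom{k_i}{2}$ hyperplanes in total. They cut $\R^d$ into at most $\sum_{j \le d} \binom{n}{j}$ open
cells. Each cell determines a tuple of pieces that are active on its closure, and these tuples form a complete set. For
fixed $d$, polynomially many projections thus replace the $\prod_i k_i$ projections associated with the product set.
\end{remark}

Next we ask when a scalar limit, as in Corollary~\ref{Cor_FiniteDim}, works in infinite dimensions. We need the
following weak version of the second part of Theorem~\ref{Th_Main}.

\begin{proposition} \label{Pr_Weak}
Let $\varepsilon > 0$, let finite numbers $\lambda_k$ tend to infinity, and let $z^k \in D$ have a common component
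$z_0$ and satisfy $a_{\lambda_k}(z^k) \le - \varepsilon$. Then the sequence $x_k = x_{\lambda_k}(z^k)$ is bounded. If
$x_k \rightharpoonup x$ and $h_i(x_k) \to h_i(x)$ for all $i \in I$, then $x \in \Omega$ and
$f_0(x) \le f_0(x_*) - \varepsilon$.
\end{proposition}

\begin{proof}
We have $\| x_k - x_* \| \le \mu / \varepsilon$. The continuous convex function $G = G_0(z^k, \cdot)$ does not depend on
$k$, and \eqref{Descent} gives $G(x_k) + \lambda_k \varphi(x_k) \le - \varepsilon$. As $G$ is bounded below on bounded
sets, $\varphi(x_k) \to 0$. Weak lower semicontinuity of $g_i$ and $G$ now yields $f_i(x) \le \liminf f_i(x_k) \le 0$
for $i \in I$, and $f_0(x) - f_0(x_*) \le G(x) \le - \varepsilon$.
\end{proof}

\begin{theorem} \label{Th_Scalar}
The condition
\begin{equation} \label{ScalarCond}
  \lim_{\lambda \to \infty} \ \inf_{z' \in C_1 \times \ldots \times C_m} a_\lambda(z_0, z') = 0
  \quad \forall z_0 \in C_0
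\end{equation}
is always sufficient for the global optimality of $x_*$. It characterises optimality on $\mathcal{G}$ if and only if
$h_1, \ldots, h_m$ are weakly sequentially continuous.
\end{theorem}

\begin{proof}
Let $x \in \Omega$ and $f_0(x) < f_0(x_*)$. Choose $z_0 \in C_0$ and $\eta > 0$ with
$f_0(x) - f_0(x_*) + e_0(z_0, x) \le - 2 \eta$. For each finite $\lambda$ there are $z_i \in C_i$ with
$\lambda e_i(z_i, x) \le \eta$, $i \in I$, and then $\Phi_\lambda(z, x) \le - \eta$. By \eqref{NormFormula},
$\| p_\lambda(z) \| \ge \min\{ \mu, \eta \} / \omega(x - x_*)$. Since $a_\lambda(z) \le - \| p_\lambda(z) \|^2 / \mu$,
condition \eqref{ScalarCond} fails. This proves sufficiency.

Suppose that $h_1, \ldots, h_m$ are weakly sequentially continuous and \eqref{ScalarCond} fails. Then there are
sequences as in Proposition~\ref{Pr_Weak}. Passing to a weakly convergent subsequence of $\{ x_k \}$, we see that $x_*$
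is not optimal.

Now suppose that, say, $h = h_1$ is not weakly sequentially continuous. By weak lower semicontinuity there are
$\delta > 0$ and $y_k \rightharpoonup y$ with $h(y_k) \ge h(y) + \delta$. We may assume that $y \ne x_*$. Indeed, if
$y = x_*$, then for a small $u \ne 0$
$$
  h(y_k + u) + h(y_k - u) \ge 2 h(y) + 2 \delta \ge h(y + u) + h(y - u) + \delta,
$$
so a subsequence of $\{ y_k + u \}$ or of $\{ y_k - u \}$ has the same property with $\delta / 2$.

Let $\{ \xi_j \}$ be an orthonormal basis of the closed span of the vectors $y_k - y$, and let $\Pi$ be the projection
onto its orthogonal complement. The formula $N(x)^2 = \| \Pi x \|^2 + \sum_j 2^{-j} \langle x, \xi_j \rangle^2$ defines
a continuous norm with $N(y_k - y) \to 0$. Choose continuous affine functions $\ell$ and $g_0$ such that
$$
  \ell(x_*) = h(x_*), \quad \ell(y) = h(y) + \delta, \quad g_0(x_*) = h_0(x_*), \quad g_0(y) = h_0(y) - 3.
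$$
Put $g_1(x) = \max\{ h(x), \ell(x) \} + \min_{u \in [x_*, y]} N(x - u)$ and $g_i = h_i$ for $i \ge 2$. Feasible points
lie in $[x_*, y]$, and $\ell > h$ on this segment except at $x_*$. Thus $\Omega = \{ x_* \}$, and $x_*$ is optimal. On
the other hand,
$$
  0 \le f_1(y_k) \le | \ell(y_k) - \ell(y) | + N(y_k - y) \to 0.
$$
Take $z_0 \in C_0$ with $e_0(z_0, y) < 1$. The corresponding function $G_0$ is continuous and affine, and its value at
$y$ is less than $-2$. The same is therefore true at $y_k$ for large $k$. Given a finite $\lambda$, we can choose first
$k$ and then $z_i \in C_i$, $i \in I$, so that $\Phi_\lambda(z, y_k) \le -1$. By \eqref{NormFormula},
$\| p_\lambda(z) \| \ge \min\{ \mu, 1 \} / \sup_j \omega(y_j - x_*) > 0$. This bound does not depend on $\lambda$, so
\eqref{ScalarCond} fails.
\end{proof}

\section{Borel optimality conditions}
\label{Sect_Borel}

Let $\HH$ be separable. Then the set $Z$ in Theorem~\ref{Th_Main} can be taken countable, but the criterion still
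refers to all sequences in $Z$. Condition \eqref{ScalarCond} is logically simpler: for countable sets $C_i$ it can be
checked by countably many infima and limits. We now determine when \emph{any} criterion of this simpler type exists.

Let $\Sigma$ be the $\sigma$-algebra on $\mathcal{G}$ generated by the evaluations $g \mapsto g_i(x)$, and let
$\mathcal{O} \subseteq \mathcal{G}$ be the set of those $g$ for which $x_*$ is globally optimal. A condition obtained
from values of the data by countably many arithmetic operations, comparisons, limits and logical operations defines a
set in $\Sigma$. Infima of continuous penalty functions over $\HH$ or over balls are allowed, since they can be taken
over countable dense subsets.

We call $h \colon \HH \to \R$ \emph{piecewise weakly continuous} if $\HH$ is a countable union of weakly compact sets,
on each of which the restriction of $h$ is weakly continuous. This adapts the piecewise continuity of Jayne and Rogers
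\cite{JR} to the weak topology.

\begin{theorem} \label{Th_Dichotomy}
Let $\HH$ be separable. The following statements are equivalent:
\begin{enumerate}
\item the functions $h_1, \ldots, h_m$ are piecewise weakly continuous;
\item there are a countable set $Z \subseteq D$ and a Borel set $\mathcal{B} \subseteq (\R \times \HH)^{\N \times Z}$
such that the condition $(p_\lambda(z))_{\lambda \in \N, z \in Z} \in \mathcal{B}$ characterises optimality on
$\mathcal{G}$;
\item $\mathcal{O} \in \Sigma$.
\end{enumerate}
\end{theorem}

The proof uses one fact from descriptive set theory. For a finite sequence $s$ of natural numbers, let $|s|$ be its
length and $sk$ its extension by $k \in \N$. A \emph{tree} is a nonempty set of finite sequences that contains all
initial segments of its elements. The trees form a compact metrizable space $\mathrm{Tr}$ under pointwise convergence
of their indicator functions. An \emph{infinite branch} of $T$ is an infinite sequence all of whose finite initial
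segments lie in $T$. The set of trees having an infinite branch is complete analytic, and in particular it is not Borel
\cite[Theorem~27.1]{Kechris}. The main step is to encode this set in problems with prescribed concave parts.

\begin{proposition} \label{Pr_Trees}
Let $\HH$ be separable, and suppose that $h_1$ is not piecewise weakly continuous. Then there is a measurable map
$T \mapsto g^T$ from $\mathrm{Tr}$, with its Borel $\sigma$-algebra, to $(\mathcal{G}, \Sigma)$ such that
$g^T \in \mathcal{O}$ if and only if $T$ has no infinite branch. All the corresponding problems have the same affine
objective, and $f_i \equiv 0$ for $i \ge 2$.
\end{proposition}

\begin{proof}
Write $h = h_1$. Call a set \emph{small} if it can be covered by countably many weakly compact sets, on each of which
the restriction of $h$ is weakly continuous. Singletons and countable unions of small sets are small, while $\HH$ is
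not.

\emph{Step 1. A bounded set $V$ that is not small contains a sequence $y_k$ with a weak limit $y \in \HH$ such that
$\inf_k h(y_k) > h(y)$.}

Suppose not. By weak lower semicontinuity, $h(y_k) \to h(y)$ whenever $y_k \in V$ and $y_k \rightharpoonup y$. The weak
closure $W$ of $V$ is weakly compact, and its weak topology is given by a metric $d_W$. Let $u_k \rightharpoonup u$ in
$W$. Each $u_k$ is the weak limit of a sequence in $V$, so there is $y_k \in V$ with $d_W(y_k, u_k) < 1 / k$ and
$|h(y_k) - h(u_k)| < 1 / k$. Then $y_k \rightharpoonup u$, and hence $h(u_k) \to h(u)$. Thus $h$ is weakly continuous on
$W$, and $V$ is small, which is a contradiction.

\emph{Step 2. A family of points indexed by finite sequences.}

Let $U$ be the union of all small norm open sets. It is small by the Lindel\"of property. Hence $P = \HH \setminus U$ is
not small, and it contains a point $c \ne x_*$. If an open set $O$ meets $P$, then $O \cap P$ is not small. Otherwise
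$O \subseteq (O \cap P) \cup U$ would be small and would lie in $U$.

The segment $[x_*, c]$ is compact and $h$ is locally Lipschitz. So there are $0 < r < \| c - x_* \|$ and $L > 0$ such
that all subgradients of $h$ at points of the closed convex set $M = [x_*, c] + B(0, r)$ have norm at most $L$. In
particular, $h$ is $L$-Lipschitz on $M$.

We define points $u_s \in P$ and radii $r_s > 0$ by induction on $|s|$, starting from $u_\emptyset = c$ and
$r_\emptyset = r$. Given $u_s$ and $r_s$, apply Step~1 to $P \cap B(u_s, r_s / 2)$. This gives points $u_{sk}$ of that
set, a point $y_s$ and a number $\delta_s > 0$ such that
\begin{equation} \label{Jump}
  u_{sk} \rightharpoonup y_s \ \text{ as } k \to \infty, \qquad h(u_{sk}) \ge h(y_s) + \delta_s \quad \forall k \in \N.
\end{equation}
Put $r_{sk} = 2^{-k} r_s$. Then $B(u_{sk}, r_{sk}) \subseteq B(u_s, r_s) \subseteq B(c, r) \subseteq M$ and
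$r_s \le 2^{-|s|} r$.

\emph{Step 3. The problems.}

For a tree $T$ put
\begin{gather*}
  E_T = \co \Big( \{ (h(x_*), x_*) \} \cup \{ (h(u_s) + 2^{-|s|}, u_s) \mid s \in T \} \Big), \\
  \psi_T(x) = \inf_{(\alpha, u) \in E_T} \big( \alpha + (L + 1) \| x - u \| \big).
\end{gather*}
The set $E_T$ is convex and bounded, so $\psi_T$ is finite, convex and Lipschitz. Define
$$
  g_0^T = h_0 + \langle x_* - c, \, \cdot - x_* \rangle, \qquad
  g_1^T = \max\{ \psi_T, \, h + \dist(\cdot, M) \}, \qquad g_i^T = h_i, \quad i \ge 2.
$$
The feasible set is $\Omega_T = \{ x \in M \mid \psi_T(x) \le h(x) \}$. It contains $x_*$, so $g^T \in \mathcal{G}$.
The objective vanishes at $x_*$ and is negative on $B(c, r)$, because $r < \| c - x_* \|$. An inequality
$\psi_T(x) < \beta$ is witnessed by finitely many elements of $T$, so it defines an open subset of $\mathrm{Tr}$.
Therefore the map $T \mapsto g^T$ is measurable.

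\emph{Step 4. If $T$ has an infinite branch, then $x_*$ is not optimal.}

Let $s_n$ be the initial segment of length $n$ of the branch. The balls $B(u_{s_n}, r_{s_n})$ are nested and their
radii tend to zero, so $u_{s_n}$ converges in norm to some $x \in B(c, r)$. We have
$$
  \psi_T(x) \le h(u_{s_n}) + 2^{-n} + (L + 1) \| x - u_{s_n} \| \to h(x).
$$
Hence $x \in \Omega_T$ and $f_0(x) < 0 = f_0(x_*)$.

\emph{Step 5. If $\Omega_T$ contains a point $x \ne x_*$, then $T$ has an infinite branch.}

Take $w \in \partial h(x)$ and put $R(u) = h(u) - h(x) - \langle w, u - x \rangle$. This function is nonnegative on
$\HH$ and $2L$-Lipschitz on $M$. Let $\gamma = \inf_{s \in T} ( R(u_s) + 2^{-|s|} )$. Write a point
$(\alpha, u) \in E_T$ as a convex combination of the generating points, and let $\tau$ be the total weight of those
indexed by $T$. Then $\alpha - h(x) - \langle w, u - x \rangle \ge \tau \gamma$. Since $\| w \| \le L$, we get
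$$
  \alpha + (L + 1) \| x - u \| - h(x) \ge \tau \gamma + \| x - u \|.
$$
As $\psi_T(x) \le h(x)$, there is a sequence of such combinations along which $\tau \gamma \to 0$ and $u \to x$. If
$\gamma > 0$, then $\tau \to 0$. This implies $u \to x_*$, because $M$ is bounded, contrary to $x \ne x_*$. Thus
$\gamma = 0$, and there are $t_n \in T$ with $|t_n| \to \infty$ and $R(u_{t_n}) \to 0$.

Fix a finite sequence $s$. By \eqref{Jump}, $\liminf_k R(u_{sk}) \ge R(y_s) + \delta_s \ge \delta_s$. If $sk$ is an
initial segment of $t$, then $u_t \in B(u_{sk}, r_{sk})$, and so $R(u_t) \ge R(u_{sk}) - 2^{1 - k} L r_s$. Hence there is
$k(s) \in \N$ such that
\begin{equation} \label{FiniteBranching}
  R(u_t) \ge \delta_s / 2 \quad \text{whenever $sk$ is an initial segment of $t$ and } k > k(s).
\end{equation}
Suppose that $s$ is an initial segment of $t_n$ for infinitely many $n$. For all large $n$ of this kind, $t_n$ is longer
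than $s$, and by \eqref{FiniteBranching} its entry following $s$ is at most $k(s)$. So some $sk$ is again an initial
segment of infinitely many $t_n$, and in particular $sk \in T$. Starting from the empty sequence, we obtain an infinite
branch of $T$.

By Step~5, if $T$ has no infinite branch, then $\Omega_T = \{ x_* \}$ and $x_*$ is optimal. Together with Step~4 this
proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th_Dichotomy}]
$1 \Rightarrow 2$. Cover $\HH$ by countably many balls $B(x, r)$, $r > 0$, such that $h_1, \ldots, h_m$ are Lipschitz on
$B(x, 2r)$. Intersect these balls with the members of the $m$ covers provided by the first statement. We obtain
nonempty weakly compact sets $W_n$, $n \in \N$, covering $\HH$. Each $h_i$, $i \in I$, is weakly continuous on $W_n$ and
Lipschitz on $W_n + B(0, \eta_n)$ for some $\eta_n > 0$. Let $Z_0$ and $Z'$ be countable dense subsets of $D_0$ and of
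$D' = D_1 \times \ldots \times D_m$, and put $Z = Z_0 \times Z'$. None of these objects depends on $g$. Consider the
following condition.
\begin{quote}
$(*)$ \ For all $z_0 \in Z_0$ and $n, j \in \N$ there is $k \in \N$ such that, for all integers $\lambda \ge k$ and all
$z \in \{ z_0 \} \times Z'$, the inequality $a_\lambda(z) \le - 1 / j$ implies $\dist(x_\lambda(z), W_n) \ge 1 / k$.
\end{quote}
All quantifiers range over countable sets, so $(*)$ defines a Borel set of arrays $(p_\lambda(z))$. We show that it
characterises optimality.

Suppose that $(*)$ fails for some $z_0$, $n$ and $j$. Then for every $k$ there are $\lambda_k \ge k$,
$z^k \in \{ z_0 \} \times Z'$ and $u_k \in W_n$ such that $a_{\lambda_k}(z^k) \le - 1 / j$ and $\| x_k - u_k \| < 1 / k$,
where $x_k = x_{\lambda_k}(z^k)$. Along a subsequence, $u_k \rightharpoonup x \in W_n$, and hence
$x_k \rightharpoonup x$. The choice of $W_n$ gives $h_i(u_k) \to h_i(x)$ and $h_i(x_k) - h_i(u_k) \to 0$ for $i \in I$.
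By Proposition~\ref{Pr_Weak}, $x_*$ is not optimal.

Conversely, suppose that $x_*$ is not optimal. The set $Z_0 \times D'$ is complete. By Theorem~\ref{Th_Pointwise} it
contains an element $z$ with $a_\infty(z) < - 1 / j$ for some $j \in \N$. By \eqref{Approx} there are
$z^l \in \{ z_0 \} \times Z'$ with $p_l(z^l) \to p_\infty(z)$. Choose $n$ such that $x_\infty(z) \in W_n$. Then
$a_l(z^l) \le - 1 / j$ for large $l$, and $\dist(x_l(z^l), W_n) \to 0$. So $(*)$ fails.

$2 \Rightarrow 3$. Since $\HH$ is separable, it suffices to check that $g \mapsto p_\lambda(z)$ is measurable for fixed
$\lambda \in \N$ and $z \in D$. The quantity $q(g, y) = - \sigma_{K_\lambda(z)}(y) / \omega(y)$ is measurable in $g$ and
continuous in $y$, by the formula following \eqref{Phi}. Fix a dense sequence in $\HH$. The supremum in part~3 of
Proposition~\ref{Pr_LeastNorm} can be taken over this sequence, so $\| p_\lambda(z) \|$ is measurable. On the set where
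this norm is positive, let $y_k(g)$ be the first term $y$ of the sequence with $q(g, y) > \| p_\lambda(z) \| - 1 / k$.
The maps $y_k$ are measurable. Part~4 of the same proposition now represents $p_\lambda(z)$ as a pointwise limit of
measurable maps.

$3 \Rightarrow 1$. Suppose that one of the functions, say $h_1$, is not piecewise weakly continuous. The preimage of
$\mathcal{O}$ under the map of Proposition~\ref{Pr_Trees} is the set of trees without infinite branches. This set is not
Borel, so $\mathcal{O} \notin \Sigma$.
\end{proof}

\begin{example} \label{Ex_Norms}
Let $\HH = \ell_2$ with the standard basis $\{ \xi_k \}$, and let $m = 1$. The function $h_1(x) = \max_n |x_n|$ is not
weakly sequentially continuous, since $h_1(\xi_k) = 1$. However, it coincides with $\pm x_k$ on the weakly compact set
$\{ x \in B(0, j) \mid |x_n| \le \pm x_k \ \forall n \}$, and these sets cover $\HH$. So $(*)$ characterises optimality
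on $\mathcal{G}$, although \eqref{ScalarCond} does not.

The function $h_1(x) = \| x \|^2$ is not piecewise weakly continuous. Indeed, by Baire's theorem some member of any
countable cover by weakly compact sets contains a ball $B(x, r)$. In this ball $x + r \xi_k \rightharpoonup x$, while
$\| x + r \xi_k \|^2 \to \| x \|^2 + r^2$. Thus no Borel condition characterises global optimality even for problems with
an affine objective and a single constraint $g_1(x) \le \| x \|^2$.
\end{example}

\section{A variational problem}
\label{Sect_Variational}

The distinctions made above already appear for simple integral functionals. Let $\HH = \R \times H_0^1(0, 1)$ with
$\| (t, u) \|^2 = t^2 + \int_0^1 (u')^2 \, ds$, let $\mu = 1$, and consider the problem
$$
  \min \: (- t) \quad \text{subject to} \quad \int_0^1 u^2 \, ds \le 0, \qquad t - \int_0^1 (u')^2 \, ds \le 0.
$$
Here $h_0 = h_1 = 0$, $h_2(t, u) = \int_0^1 (u')^2 \, ds$, and we take $D_0 = D_1 = \{ 0 \}$. The feasible points are
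$(t, 0)$ with $t \le 0$, so $x_* = (0, 0)$ is optimal. The space is infinite dimensional and there are no strictly
feasible points, so neither constrained criterion of \cite{D} applies.

Let $u_k$ be sawtooth functions with $|u_k'| = 1$ a.e. and $|u_k| \le 1 / k$. At $y_k = (1, u_k)$ we have
$f_0(y_k) + \lambda \varphi(y_k) \le -1 + \lambda / k^2$ and $\omega(y_k) = \sqrt{3}$. Hence the penalty function is not
exact. Moreover, \eqref{NormFormula} and Proposition~\ref{Pr_LeastNorm} give
$$
  \sup_{z \in C} \| p_\lambda(z) \| \ge \frac{1}{\sqrt{3}}, \qquad \inf_{z \in C} a_\lambda(z) \le - \frac{1}{3}
  \qquad \forall \lambda < \infty,
$$
so \eqref{ScalarCond} fails at the solution. Nevertheless, $\mathcal{L}(D) = \{ 0 \}$ by Theorem~\ref{Th_Main}.
Sequences $p_{\lambda_k}(z^k)$ with $\lambda_k \to \infty$ and $a_{\lambda_k}(z^k) \le - 1/4$ exist and have nonzero
weak cluster points, but they have no norm cluster points. Thus norm convergence cannot be replaced by weak convergence
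in the definition of $\mathcal{L}(Z)$.

The argument of Example~\ref{Ex_Norms} shows that $h_2$ is not piecewise weakly continuous. In contrast, a concave part
of lower order, such as the term $- \int_0^1 |u| \, ds$ arising in the Bolza problem of \cite[Section~5]{D}, is weakly
sequentially continuous by the compactness of the embedding $H^1(0, 1) \subset C[0, 1]$. For constraints with such
concave parts, \eqref{ScalarCond} is necessary and sufficient without any constraint qualification.

\section{Conclusions}

The least norm criterion of \cite{D} extends to all problems with finitely many DC equality and inequality constraints
in a Hilbert space. Boundedness, existence of solutions, constraint qualifications and exactness of a penalty function
are not needed, and every violation of the criterion gives a better feasible point. How far the criterion can be
simplified depends on the continuity of the concave parts of the constraints in the weak topology. In separable spaces,
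piecewise weak continuity is exactly the property under which a Borel criterion exists. We have not addressed the cost
of finding the steps in Corollary~\ref{Cor_Descent}, which is in general a global problem itself. It would be useful to
identify classes of non-polyhedral problems for which these steps can be computed efficiently.

\end{document}
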